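\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\cp}{Cap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{Finding Anchor Words Quickly at the Optimal Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anchor-based topic inference requires finding the $K$ vertices of a $\gamma$-robust simplex among $V$ points, each perturbed by up to $\eps$. Arora et al.\ obtain error $O(\eps/\gamma)$ in time $\tO(V^2+VK/\eps^2)$ when $\eps<\gamma^3/20K$. We obtain the same error in time $\tO(N+VK/\gamma^4)$, where $N=O(V^2)$ is the input size, for all $\eps$ up to a constant times $\gamma$. The noise level and the error are optimal up to constants, and lowering the exponent of $VK$ would refute the Orthogonal Vectors conjecture. If all altitudes of the simplex are at least $h$ and $\eps$ is at most a constant times $h/K$, a second algorithm attains error $O(\eps/h)$ in time $\tO(N+K^4)$, regardless of conditioning.
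\end{abstract}

\section{Introduction}

A topic model is separable if each topic has an \emph{anchor word}, which no other topic uses. The normalized rows of the word co-occurrence matrix then lie in a simplex with the anchor words at its vertices, and the topics can be computed once these vertices are known \cite{AGM}. A finite corpus gives only noisy rows. The amount of noise that the vertex-finding step tolerates therefore limits how small the corpus can be.

Arora, Ge, Halpern, Mimno, Moitra, Sontag, Wu and Zhu \cite{FAW} replaced the linear programs of \cite{AGKM} by a greedy procedure, FastAnchorWords. Its guarantee needs noise that is cubically small in the robustness of the simplex and shrinks with the number of topics. Later work relaxed such conditions by preconditioning or by solving large convex programs. The published guarantees that we know of still lose a power of the number of topics or of the conditioning, unless they forbid words that are close to anchors.

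We show that optimal robustness is compatible with a smaller running time bound than that of \cite{FAW}. There are three results. First, a combinatorial algorithm tolerates noise up to a constant fraction of the robustness, in time nearly linear in the input size plus the number of word--topic pairs, for fixed robustness (Theorem~\ref{thm:main}). Second, the dependence on the number of pairs is conditionally optimal (Theorem~\ref{thm:lower}). Third, if each vertex is far from the affine hull of the others, as analyses of greedy projection require, then polylogarithmic work per input entry suffices, plus a term that depends only on the number of topics (Theorem~\ref{thm:sparse}).

The results are theoretical. Our constants are large and unoptimized, and we report no experiments.

\section{Background}

Let $a_1,\dots,a_V$ lie in the unit ball of $\mathbb R^m$, and let their convex hull $P$ be a simplex with vertices $v_1,\dots,v_K$, where $K\ge2$. Write $a_i=\sum_k C_{ik}v_k$ as a convex combination. For each $k$ fix an index $s_k$ with $a_{s_k}=v_k$, called the \emph{anchor} of $k$. The input consists of points $d_i$ with $\|d_i-a_i\|\le\eps$ in Euclidean norm. The perturbations are adversarial, and any number of points may be close to a vertex. Let $N$ be $V$ plus the number of nonzero entries of the input. In topic modeling $m=V$, so $N=O(V^2)$.

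\begin{definition}
$P$ is \emph{$\gamma$-robust} if each vertex has distance at least $\gamma$ from the convex hull of the other vertices. The \emph{altitude} at a vertex is its distance from their affine hull.
\end{definition}

\begin{definition}
The point $d_i$ \emph{$\xi$-covers} $v_k$ if $C_{ik}\ge1-\xi$. A \emph{$\xi$-cover} is a set of $K$ input points, given by their indices, such that every vertex is $\xi$-covered by one of them.
\end{definition}

A point that $\xi$-covers $v_k$ is within distance $2\xi+\eps$ of it. The guarantee stated in \cite{FAW} is the following.

\begin{theorem}[\cite{FAW}]\label{thm:old}
If $m=V$, $P$ is $\gamma$-robust and $20K\eps<\gamma^3$, then a combinatorial algorithm finds an $O(\eps/\gamma)$-cover in time $\tO(V^2+VK/\eps^2)$.
\end{theorem}

Its proof measures distances to spans, so in effect it treats $\gamma$ as a bound on the altitudes. That is a stronger assumption: a square with one corner slightly raised is a robust simplex with tiny altitudes. Our main theorem needs only robustness.

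The error $O(\eps/\gamma)$ cannot be improved. Take the points $0$, $2\eps$ and $\gamma$ on a line, with $2\eps\le\gamma\le1$, and observe both of the first two at $\eps$. No algorithm can tell which of them is the vertex, and the wrong choice has error $2\eps/\gamma$. In particular no nontrivial guarantee is possible at $\eps=\gamma/2$.

Running times count arithmetic operations on real numbers. The notation $\tO$ hides powers of $\log V$, and of $\log(1/\gamma)$ or $\log(1/t)$ where these parameters appear. ``With high probability'' means with probability at least $1-V^{-10}$. In all our algorithms, replacing $V$ by $V'\ge V$ inside the logarithms lowers the failure probability to $V'^{-10}$.

\section{A Reweighting Algorithm for Finding Anchor Words}

A \emph{direction} is a vector $u$ with $\|u\|\le1$. Define the \emph{depth} of a point and the \emph{cap} of depth $r$ by
\[
\dep_u(i)=\max_j\ip{u}{d_j}-\ip{u}{d_i},\qquad \cp(u,r)=\{i:\dep_u(i)\le r\}.
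\]
A point of depth zero is a \emph{top point} of $u$. Every cap of depth $2\eps$ contains an anchor. If a cap of depth $\Omega(\gamma)$ contains \emph{only one} anchor, its top point $O(\eps/\gamma)$-covers that vertex. The difficulty is to recognize such caps without knowing the anchors.

We do this by weighing them. Suppose the points carry weights $w_i$ such that every cap of depth $t$ weighs about $\theta$ or more. A deeper cap with two anchors near its top contains two disjoint caps of depth $t$, so it weighs about $2\theta$ or more. Hence a cap that is both deep and light isolates a vertex. If the total weight is close to $K\theta$, many such caps exist. Algorithm~\ref{alg:light} searches for light caps with a perceptron. Algorithm~\ref{alg:main} uses it first to build the weights and then to collect vertices. We write $w(A)=\sum_{i\in A}w_i$ and $W=w([V])$, and $L$ is a large constant times $\log(V/t)$.

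\begin{algorithm}[t]
\caption{LightCap$(x,r,\theta)$}\label{alg:light}
\begin{algorithmic}
\State $u\gets0$
\For{$\lfloor 1/r^2\rfloor+1$ iterations}
\State Draw $n=\lceil LW/\theta\rceil$ fresh independent indices with probabilities $w_i/W$.
\State Let $B$ be the multiset of drawn indices $i$ with $\ip{u}{d_x-d_i}\le r\|u\|$.
\State If $|B|W/n\le0.95\,\theta$, return $u/\|u\|$ (or $0$ if $u=0$).
\State $u\gets u+\frac1{|B|}\sum_{i\in B}(d_x-d_i)$
\EndFor
\State Report failure.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{CapAnchorWords at scale $t$}\label{alg:main}
\begin{algorithmic}
\State $U\gets\emptyset$, $F\gets\emptyset$
\While{$|U|<K$} \Comment{one \emph{stage}}
\State $K'\gets K-|U|$, \ $\theta\gets V$, \ $w_i\gets1$ for all $i$
\Repeat \Comment{one \emph{phase}}
\State $\theta\gets1.1\,\theta$
\For{$x=1,\dots,V$}
\While{LightCap$(x,t/40,\theta)$ returns a direction $u$}
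\State If $\cp(u,t/160)\cap F=\emptyset$, multiply the weights in $\cp(u,t/160)$ by $1.1$.
\State Otherwise multiply the weights in $\cp(u,t/40)\cap F$ by $1.1$.
\EndWhile
\EndFor
\Until{$w([V]\setminus F)\le1.3K'\theta$}
\State Double the weights in $F$.
\For{$x=1,\dots,V$} \Comment{the \emph{collection loop}}
\While{LightCap$(x,10t,1.7\theta)$ returns a direction $u$}
\State Add $u$ to $U$, add $\cp(u,3t)$ to $F$, and double the weights in $\cp(u,3t)$.
\EndWhile
\EndFor
\EndWhile
\State Return $U$.
\end{algorithmic}
\end{algorithm}

The complete algorithm tries $t=1,\frac12,\frac14,\dots$, each time on a random projection of the data and with a time limit. It stops when it obtains $K$ directions whose caps of depth $3t$ are disjoint, and outputs a top point of each.

\begin{theorem}\label{thm:main}
There are an absolute constant $c>0$ and a randomized combinatorial algorithm, given only $K$ and $d_1,\dots,d_V$, with the following property. If $P$ is $\gamma$-robust and $\eps\le c\gamma$, then with high probability it outputs an $O(\eps/\gamma)$-cover in time $\tO(N+VK/\gamma^4)$.
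\end{theorem}

Compared with Theorem~\ref{thm:old}, the admissible noise is larger by a factor $\Omega(K/\gamma^2)$. Wherever that theorem applies, $VK/\eps^2>400VK^3/\gamma^6$, so the second term of the running time is smaller by a factor $\Omega(K^2/\gamma^2)$. The proof never uses affine independence, so it applies to any robust polytope.

The theorem follows from four lemmas, proved in Appendix~\ref{app:main}. Call a scale $t$ \emph{admissible} if the data have diameter at most $1$, $\eps\le t/500$, and there are directions $u_1,\dots,u_K$ with $\ip{u_k}{v_k-v_l}\ge1000t$ for all $l\ne k$.

\begin{lemma}\label{lem:light}
If the data have diameter at most $1$, a call to LightCap$(x,r,\theta)$ has the following properties, except with probability $(1+r^{-2})e^{-\Omega(L)}$.
\begin{enumerate}
\item[(a)] If it returns $u$, then $w(\cp(u,r))\le\theta$.
\item[(b)] If $x$ is a top point of some direction $u^*$ with $w(\cp(u^*,40r))\le0.85\theta$, it does not fail.
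\end{enumerate}
\end{lemma}

An iteration of LightCap reads about $W/\theta$ points, and this ratio will always be $\tO(K)$. In the next two lemmas we assume that $t$ is admissible and that all calls satisfy (a) and (b).

\begin{lemma}\label{lem:weights}
A stage has $O(\log V)$ phases and $O(K\log V)$ weight updates, and $W/\theta=O(K\log V)$ throughout. After its last phase, every cap of depth $t$ weighs more than $0.85\theta$.
\end{lemma}

\begin{lemma}\label{lem:collect}
The collection loop adds at least $K'/10$ directions. The caps $\cp(u,3t)$, $u\in U$, remain pairwise disjoint, and $|U|\le K$.
\end{lemma}

Every stage uses the same depths, and no point is ever projected away from a noisy estimate of a vertex. For this reason errors do not grow with $K$. The last lemma lets the algorithm check its answer without knowing $\gamma$ or $\eps$.

\begin{lemma}\label{lem:cert}
If $\eps\le t/500$ and $K$ caps of depth $3t$ are pairwise disjoint, then their top points, one from each, form an $(\eps/t)$-cover.
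\end{lemma}

For the lower bound, recall the Orthogonal Vectors problem: given $A,B\subseteq\{0,1\}^D$ of size $n$, decide whether $\ip ab=0$ for some $a\in A$, $b\in B$. It is conjectured to have no randomized algorithm with running time $n^{2-\Omega(1)}\poly(D)$. This follows from the randomized Strong Exponential Time Hypothesis \cite{Wil}.

\begin{theorem}\label{thm:lower}
Suppose that for some $\zeta>0$ an algorithm finds a $\frac13$-cover with probability $\frac23$ in time $(N+(VK)^{1-\zeta})\poly(1/\gamma)$, on all $\gamma$-robust instances with $20K\eps<\gamma^3$. Then the Orthogonal Vectors conjecture is false.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Its instances have $K=V-1$, so it leaves room for a running time of the form $N+\poly(K)$. We turn to this next.

\section{An Input-Sparsity Algorithm for Simplices with Large Altitudes}

Greedy projection reads the data once per vertex. To read it only polylogarithmically many times, we must find many vertices at once. In the noiseless case, the smallest centered ellipsoid containing the lifted points $x_i=(1,d_i)$ makes the vertices orthonormal. An ellipsoid of constant accuracy is cheap to compute, but it only reveals most of the vertices. We therefore keep a small pool $T$ of candidates, and compute an ellipsoid that has constant accuracy on all points and accuracy $O(1/K)$ on $T$. It reveals at least half of the vertices that the pool is still missing.

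Let $h$ be a lower bound on the altitudes and let $\delta$ be a small absolute constant. Put
\[
\lambda=\delta h^2/K,\qquad J=\mathrm{diag}(0,1,\dots,1),\qquad X(w)=\sum_iw_ix_ix_i^\top,\qquad |w|=\sum_iw_i,
\]
and $\|x\|_M^2=x^\top M^{-1}x$. We may assume that the dimension is $\tO(K)$. Appendix~\ref{app:details} describes this reduction and the estimates used in Algorithms~\ref{alg:ell} and~\ref{alg:sparse}.

\begin{algorithm}[t]
\caption{Ellipsoid$(T)$}\label{alg:ell}
\begin{algorithmic}
\State $w_i\gets1/V$ for all $i$; \ $y_j\gets1/V$ for $j\in T$, and $y_j\gets0$ otherwise
\For{$R=\lceil(1+\ln V)/\delta\rceil$ rounds}
\State Find $\hat w\ge0$ with $\tO(K)$ nonzeros and $X(w)\preceq X(\hat w)\preceq e^\delta X(w)$.
\For{$K$ steps}
\State $M\gets X(\hat w+y)+\lambda J$; then $y_j\gets y_j\|x_j\|_M^2$ for all $j\in T$
\EndFor
\State Let $H$ be the average of the $K$ matrices $M^{-1}$ of this round.
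\State For all $i$, find $\tau_i$ with $e^{-2\delta}\le\tau_i/(x_i^\top Hx_i)\le e^{-\delta}$ and set $w_i\gets w_i\tau_i$.
\EndFor
\State Let $\mu$ be the average of the $RK$ vectors $\hat w+y$ used to form the matrices $M$.
\State Return $\mu$, $\bar M=X(\mu)+\lambda J$, and a Cholesky factorization $\bar M+\delta h^2J=ZZ^\top$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{SparseAnchorWords}\label{alg:sparse}
\begin{algorithmic}
\State $T\gets\emptyset$
\For{$O(\log V)$ iterations}
\State Run Ellipsoid$(T)$. Write $z_i=Z^{-1}x_i$, without computing these vectors.
\State Put each $j$ in a new set $S$ independently with probability $\min\{1,\mu_j/100\}$.
\State For each $i$ and bit position $q$, estimate $\sum_{j\in S:\text{ bit }q\text{ of }j\text{ is }1}\ip{z_j}{z_i}^2$ within a factor $2$.
\State Let $\ell(i)$ be the integer whose bit $q$ is $1$ exactly when this estimate exceeds $0.3$.
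\State For each $j\in S$, add to $T$ a maximizer of $\ip{z_j}{z_i}$ over $\{i:\ell(i)=j\}$, if this is nonempty.
\EndFor
\State Run Ellipsoid$(T)$, and apply Theorem~\ref{thm:main} to the points $Z^{-1}x_j/2$, $j\in T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sparse}
There are an absolute constant $c'>0$ and a randomized algorithm, given $K$, $h$ and $d_1,\dots,d_V$, with the following property. If all altitudes of $P$ are at least $h$ and $\eps\le c'h/K$, then with high probability it outputs an $O(\eps/h)$-cover in time $\tO(N+K^4)$.
\end{theorem}

Appendix~\ref{app:sparse} derives this from two lemmas. In both we assume $\eps\le\delta^2h/K$ and that all estimates have their stated accuracy. Constants in $O(\delta)$, $O(\sqrt\delta)$ and $O(\delta/K)$ do not depend on $\delta$.

\begin{lemma}\label{lem:ell}
Ellipsoid$(T)$ returns $\mu$ and $\bar M$ with $|\mu|\le K+O(\delta)$, with $\|x_i\|_{\bar M}^2\le e^{3\delta}$ for all $i$, and with $\|x_j\|_{\bar M}^2\le e^{\delta/K}$ for $j\in T$.
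\end{lemma}

Put $\nu=\eps/(h\sqrt\delta)$, and call $k$ \emph{pinned} if some point of $T$ $8\nu$-covers $v_k$.

\begin{lemma}\label{lem:pin}
If $K'$ vertices are unpinned before an iteration of Algorithm~\ref{alg:sparse}, then in expectation at least $K'/800$ of them are pinned after it.
\end{lemma}

\paragraph{Related work.}
Let $\sigma$ be the $K$th singular value of the vertex matrix and $\kappa=\max_k\|v_k\|/\sigma$. The best values of our parameters satisfy $\sigma\le h\le\gamma$. Successive projection takes time $O(KN)$ and tolerates noise $O(\sigma/(\sqrt K\kappa^2))$ \cite{GV14}. Preconditioning by a minimum-volume ellipsoid raises this to $O(\sigma/K^{3/2})$, with error $O(\eps\kappa)$ \cite{GV15}; see also \cite{Miz14}. Barbarino and Gillis \cite{BG24} review these guarantees and show that the error bounds are tight for these algorithms. Both of our algorithms tolerate asymptotically more noise.

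Methods based on linear programming are analyzed with $\ell_1$ analogues of $\gamma$. The algorithm of \cite{AGKM} solves $V$ programs and tolerates noise $O(\gamma^2)$. Hottopixx \cite{BRRT} and its refinements \cite{Gil,GL,Miz21} solve a program with $V^2$ variables. Their tolerance loses a factor of at least $K$ unless near-duplicates of anchors are excluded. Awasthi, Kalantari and Zhang \cite{AKZ} find the vertices of a noiseless robust polytope in time $O(VK(m+\gamma^{-2}))$. To recover the vertices under noise they need each one to be far from the hull of all other \emph{points}, and they return a superset. Bakshi et al.\ \cite{BBKWZ} reach time $\tO(N+(V+m)\poly(K))$ in a different model, with spectrally bounded noise, many points near each vertex, and a singular value gap.

Several of our ingredients are borrowed. Hitting all caps by reweighting goes back to Clarkson \cite{Cla} and to Br\"onnimann and Goodrich \cite{BrG}. Blum, Har-Peled and Raichel \cite{BHR} combine caps with a perceptron analysis \cite{Nov} to approximate a convex hull using more than $K$ points. The rising threshold follows Fleischer \cite{Fle}. The use of an enclosing ellipsoid comes from \cite{GV15,Miz14}, and Algorithm~\ref{alg:ell} adapts the iteration and telescoping argument of Cohen, Cousins, Lee and Yang \cite{CCLY}. Reading off a heavy coordinate bit by bit is standard in sketching. The lower bound builds on the hardness of detecting an inclusion in a set family \cite{BCH}. What we add is the use of cap weights to isolate single vertices, and the two-accuracy ellipsoid with its pool.

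\section{Conclusions}

Anchor words can be found at the optimal noise level, with optimal error, by perceptron steps and multiplicative updates whose cost is nearly linear in $VK$. With large altitudes and a factor $K$ less noise, the cost is nearly that of reading the input, plus $\tO(K^4)$. We do not know whether $\gamma^{-4}$ can be lowered to the $\gamma^{-2}$ of the noiseless case, or whether time $\tO(N)+\poly(K)$ is possible at noise $\Omega(h)$.

\appendix

\section{Proof for the Reweighting Algorithm}\label{app:main}

Let $G_k=\{i:C_{ik}>1/2\}$. These sets are pairwise disjoint. We begin with the geometry of caps.

\begin{claim}\label{cl:caps}
The following hold for all directions $u,u'$.
\begin{enumerate}
\item[(i)] Some anchor has $\dep_u(s_k)\le2\eps$.
\item[(ii)] If $i\in G_k$, then $\dep_u(s_k)\le2\dep_u(i)+6\eps$.
\item[(iii)] If $r>2\eps$ and $s_k$ is the only anchor in $\cp(u,r)$, then $1-C_{ik}\le(\dep_u(i)+2\eps)/(r-2\eps)$ for all $i$.
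\item[(iv)] If $t$ is admissible, then $\dep_{u_k}(s_k)\le2\eps$ and $\cp(u_k,400t)\subseteq G_k$.
\item[(v)] If $2t+\dep_u(j)+\dep_{u'}(j)\le r$ for some $j$, then $\cp(\frac{u+u'}2,t)\subseteq\cp(u,r)\cap\cp(u',r)$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $\Delta_u(i)=\max_l\ip u{v_l}-\ip u{a_i}$ be the noiseless depth. Then
\[
|\Delta_u(i)-\dep_u(i)|\le2\eps,\qquad \Delta_u(i)=\sum_lC_{il}\Delta_u(s_l),\qquad \min_l\Delta_u(s_l)=0 .
\]
This gives (i). For (ii), use $\Delta_u(i)\ge\Delta_u(s_k)/2$. For (iii), use $\Delta_u(s_l)\ge r-2\eps$ for all $l\ne k$. For (iv), we have $\Delta_{u_k}(s_k)=0$, and every $i\notin G_k$ has $\Delta_{u_k}(i)\ge500t>400t+2\eps$. For (v), a point $i$ of the left side has $\ip{u+u'}{d_j-d_i}\le2t$. Hence $\dep_u(i)+\dep_{u'}(i)\le r$, and both terms are nonnegative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:light}]
For a set $A$, let $\tilde w(A)$ be $W/n$ times the number of indices drawn from $A$ in a given iteration. It has mean $w(A)$ and is a sum of independent terms in $[0,\theta/L]$. By Chernoff bounds, except with probability $e^{-\Omega(L)}$,
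\[
w(A)>\theta\ \Rightarrow\ \tilde w(A)>0.95\theta,\qquad w(A)\le0.85\theta\ \Rightarrow\ \tilde w(A)\le0.9\theta .
\]
In every iteration we apply this to $A_u=\{i:\ip u{d_x-d_i}\le r\|u\|\}$ and, for (b), to $\cp(u^*,40r)$ for one fixed $u^*$. Both sets are determined before the sample is drawn.

The cap of depth $r$ of the returned direction is contained in $A_u$. This proves (a).

For (b), consider an update $u\gets u+g$. At least a fraction $1-0.9/0.95=1/19$ of $B$ lies outside $\cp(u^*,40r)$. Since $\ip{u^*}{d_x-d_i}=\dep_{u^*}(i)\ge0$ for all $i$, we get $\ip{u^*}g\ge2r$. Also $\|g\|\le1$ and $\ip ug\le r\|u\|$, so $\|u+g\|^2\le(\|u\|+r)^2+1$. By induction, $\|u\|\le rj+\sqrt j$ after $j$ updates. Thus $2rj\le\ip{u^*}u\le rj+\sqrt j$, which forces $j\le1/r^2$. A failing call makes more updates than this.
\end{proof}

We prove Lemmas~\ref{lem:weights} and~\ref{lem:collect} by induction over the run, together with the following invariant. It holds trivially when $U$ is empty, and only the collection loop can affect it.
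\begin{quote}
$(*)$ The directions in $U$ are matched to distinct vertices, called \emph{found}. If $u$ is matched to $k$, then $\dep_u(s_k)\le2\eps$ and $\cp(u,3t)\subseteq G_k$.
\end{quote}
By $(*)$, the set $F$ contains the anchor of every found vertex, and is disjoint from $G_l$ if $l$ is not found.

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Every set multiplied by $1.1$ weighs at most $\theta$ beforehand, by Lemma~\ref{lem:light}(a). We claim that it contains an anchor. An update of the first kind acts on a cap of depth $t/160\ge2\eps$ that misses $F$. By (i) and $(*)$, this cap contains the anchor of a vertex that is not found. In an update of the second kind, some $i\in G_k$ with $k$ found has depth at most $t/160$. By (ii), $\dep_u(s_k)\le t/80+6\eps\le t/40$, so $s_k$ is in the updated set.

Let $\Lambda=\log_{1.1}V$. The threshold in phase $p$ is $1.1^{p+\Lambda}$, so each anchor is updated at most $p+\Lambda+1$ times in the first $p$ phases. These phases therefore contain at most $K(p+\Lambda+1)$ updates, of which at most $K'(p+\Lambda+1)$ are of the first kind.

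Let $\rho_j$ be the value of $w([V]\setminus F)/\theta$ after phase $j$, so that $\rho_0\le1$. Let $n_j$ count the updates of the first kind in phase $j$. Only these change weights outside $F$, so $\rho_j\le\rho_{j-1}/1.1+0.1n_j$. Summing and rearranging,
\[
\sum_{j=1}^p\rho_j\le10+1.1\sum_{j=1}^pn_j\le10+1.1K'(p+\Lambda+1).
\]
If the loop has not ended after $p$ phases, the left side exceeds $1.3K'p$. Hence $p=O(\log V)$. Each update adds at most $0.1\theta$ to $W$, so $W/\theta=O(K\log V)$. Afterwards, by $(*)$, there are at most $K+1$ doublings, and they act on disjoint sets.

Finally, let $u^*$ be any direction and $x$ a top point of it. The last call at $x$ in the last phase failed. By Lemma~\ref{lem:light}(b), $w(\cp(u^*,t))>0.85\theta$ at that moment, and weights never decrease within a stage.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:collect}]
Suppose that $(*)$ holds and a call in the collection loop returns $u$. Then
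\begin{equation}\label{eq:light}
w(\cp(u,10t))\le1.7\theta .
\end{equation}
Choose $k$ with $\dep_u(s_k)\le2\eps$. We show that matching $u$ to $k$ preserves $(*)$.

If an anchor $s_l$ lies in $\cp(u,7t)$, then (iv) and (v) give
\[
\cp\bigl(\tfrac{u+u_l}2,t\bigr)\subseteq\cp(u,10t)\cap G_l .
\]
The left side weighs more than $0.85\theta$, and the sets $G_l$ are disjoint. By \eqref{eq:light}, $s_k$ is therefore the only anchor in $\cp(u,7t)$. By (iii), each $i\in\cp(u,3t)$ has $1-C_{ik}\le(3t+2\eps)/(7t-2\eps)<1/2$. So $\cp(u,3t)\subseteq G_k$.

Suppose $k$ were already matched to $u'$. Since $2t+4\eps\le3t$, part (v) puts $\cp(\frac{u+u'}2,t)$ inside both $\cp(u,3t)$ and $\cp(u',3t)$. This set weighed more than $0.85\theta$ after the last phase, and all weights in $\cp(u',3t)$ have since been doubled. That contradicts \eqref{eq:light}. Thus $(*)$ is preserved, which gives disjointness and $|U|\le K$.

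It remains to count. When the loop starts, the $K'$ sets $G_l$ of the vertices not yet found have total weight at most $1.3K'\theta$. Since $1.3/1.445<0.9$, at least $K'/10$ of them weigh at most $1.445\theta=0.85\cdot1.7\theta$. Take such an $l$, and let $x$ be a top point of $u_l$. As long as $l$ is not found, the weights in $G_l$ do not change. By (iv) and Lemma~\ref{lem:light}(b), a call at $x$ cannot fail during that time. The loop leaves $x$ only after a failure, so $l$ is found.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
By (i), each of the $K$ disjoint caps contains an anchor, so each contains exactly one. By (iii), its top point covers that vertex with error at most $2\eps/(3t-2\eps)\le\eps/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c=1/(500\cdot50000)$. First apply the embedding (S1) of Appendix~\ref{app:details}. The dimension becomes $\tO(K)$, the noise is still at most $\eps$, and the data have diameter at most $3$. The simplex is now $\gamma/2$-robust, so there are unit vectors $u_k^0$ with $\ip{u^0_k}{v_k-v_l}\ge\gamma/2$ for $l\ne k$.

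For $t=1,\frac12,\dots$, draw a map $\Phi$ from (S2) with accuracy $t$, failure probability $(t/V)^{20}$ and $m'=\tO(t^{-2})$ rows. Its guarantee is used for the vectors $u_k^0$, $v_k-v_l$, $d_i-a_i$ and $d_i-d_j$. Computing the points $\Phi d_i/6$ takes time $\tO(VK/t^2)$. They have diameter at most $1$, noise at most $\eps$, and the same coefficients $C$. Run Algorithm~\ref{alg:main} on them.

Suppose $t$ is admissible. By Lemma~\ref{lem:collect} there are $O(\log K)$ stages. By Lemma~\ref{lem:weights} each stage makes $O(V\log V)$ calls, each of cost $\tO(Km'/t^2)$. Only $O(K\log V)$ calls per stage return a direction. After each of these we compute the caps and rebuild the sampling table in time $O(Vm')$. The total is $\tO(VK/t^4)$. A union bound over these calls shows that all of them obey Lemma~\ref{lem:light} with high probability. We use this time bound, which depends only on $V$, $K$ and $t$, as the time limit at every scale.

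Let $t^*$ be the power of two in $(\gamma/50000,\gamma/25000]$. At this scale $\eps\le t^*/500$, and the directions $u_k=\Phi u_k^0/2$ satisfy
\[
\ip{u_k}{\Phi(v_k-v_l)/6}\ge(\gamma/2-2t^*)/12\ge1000t^* .
\]
So $t^*$ is admissible, and with high probability the algorithm stops at some $t\ge t^*$. By Lemma~\ref{lem:cert} the output is a cover with error at most $\eps/t^*=O(\eps/\gamma)$. The time limits sum to $\tO(VK/\gamma^4)$.
\end{proof}

\section{Proof for the Input-Sparsity Algorithm}\label{app:sparse}

For a positive definite matrix $M$ we have
\begin{equation}\label{eq:dual}
\|x\|_M^2=\max_{f\ne0}\ \ip fx^2/f^\top Mf .
\end{equation}
Hence $M\succeq\omega xx^\top$ implies $\omega\|x\|_M^2\le1$, and $M\succeq\omega J$ implies $\|(0,e)\|_M^2\le\|e\|^2/\omega$. All matrices $M$ in Algorithm~\ref{alg:ell} are positive definite, because $\lambda>0$ and $|\hat w|>0$. Write $\bar v_k=(1,v_k)$.

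\begin{proof}[Proof of Lemma~\ref{lem:ell}]
In each step $M\succeq w_ix_ix_i^\top$ and $M\succeq y_jx_jx_j^\top$, so the updated $w_i$ and $y_j$ are at most $1$. They start at $1/V$, so the multipliers applied to any one of them have product at most $V$. For $j\in T$, the geometric mean of $\|x_j\|_M^2$ over all $RK$ steps is therefore at most $V^{1/RK}\le e^{\delta/K}$. For any $i$, the geometric mean of $\|x_i\|_M^2$ within a round is at most $x_i^\top Hx_i\le e^{2\delta}\tau_i$. Over all steps it is thus at most $e^{2\delta}V^{1/R}\le e^{3\delta}$.

The matrix $\bar M$ is the average of the matrices $M$. By \eqref{eq:dual}, $f^\top\bar Mf$ is at least $\ip fx^2$ times the average of $\|x\|_M^{-2}$. By the AM--GM inequality, $\|x\|_{\bar M}^2$ is then at most the geometric mean of $\|x\|_M^2$. This proves both norm bounds.

To bound $|\mu|$, fix a step, and let $\Pi$ project orthogonally onto the span of the $K$ vectors $M^{-1/2}\bar v_k$. Since $X(\hat w+y)\preceq M$, we have $\sum_i(\hat w_i+y_i)\|\Pi M^{-1/2}x_i\|^2\le\tr\Pi\le K$. Also
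\[
\|(I-\Pi)M^{-1/2}x_i\|^2\le\|(0,d_i-a_i)\|_M^2\le\eps^2/\lambda\le\delta/K .
\]
Therefore
\begin{equation}\label{eq:trace}
\sum_i\hat w_i\|x_i\|_M^2+\sum_jy_j\|x_j\|_M^2\le K+\frac\delta K\,|\hat w+y| .
\end{equation}
The second sum is the next value of $|y|$. In any round but the last, the first sum has average
\[
\tr(HX(\hat w))\ge\tr(HX(w))\ge e^\delta|w^{\rm next}|\ge|\hat w^{\rm next}|,
\]
where the last step compares the top-left entries of $X(w^{\rm next})$ and $X(\hat w^{\rm next})$. Initially $|\hat w|\le e^\delta$ and $|y|\le1$. Averaging \eqref{eq:trace} over all steps gives $|\mu|-(e^\delta+1)/R\le K+\delta|\mu|/K$. As $1/R\le\delta$, we get $|\mu|\le K+O(\delta)$.
\end{proof}

Now fix an output of Ellipsoid$(T)$. Put
\[
\eta=\eps/h\le\delta^2/K,\qquad \alpha_k=\sum_i\mu_iC_{ik},\qquad\beta_k=\sum_i\mu_iC_{ik}^2\le\alpha_k .
\]
Note that $\sum_k\alpha_k=|\mu|$ and $\nu\le\delta/K$. The altitude bound gives vectors $b_k$ with $\ip{b_k}{\bar v_l}=\mathbf 1_{k=l}$ and $b_k^\top Jb_k\le1/h^2$. Thus $|\ip{b_k}{x_i}-C_{ik}|\le\eta$. By \eqref{eq:dual}, for every $j$,
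\begin{equation}\label{eq:sand}
\frac{\ip{b_k}{x_j}^2}{\|x_j\|_{\bar M}^2}\le b_k^\top\bar Mb_k\le\sum_i\mu_i(C_{ik}+\eta)^2+\frac\delta K\le\beta_k+2\eta\alpha_k+O(\delta/K).
\end{equation}
Call $k$ \emph{balanced} if $\alpha_k\le1+A\delta$, where $A$ is a sufficiently large absolute constant, chosen before $\delta$.

\begin{claim}\label{cl:bal}
Every $k$ has $\alpha_k\ge1-O(\delta)$. At least half of the unpinned vertices are balanced. If all vertices are pinned, all are balanced.
\end{claim}

\begin{proof}
The first statement follows from \eqref{eq:sand} with $j=s_k$ and Lemma~\ref{lem:ell}. If $k$ is pinned, take instead $j\in T$ with $C_{jk}\ge1-8\nu$. The sharper norm bound on $T$ gives $\alpha_k\ge1-O(\delta/K)$. So if $K'\ge1$ vertices are unpinned, their $\alpha_k$ sum to at most $K'+O(\delta)$. Each is at least $1-O(\delta)$, and Markov's inequality gives the second statement. If all are pinned, then $\alpha_k\le|\mu|-(K-1)(1-O(\delta/K))\le1+O(\delta)$.
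\end{proof}

Let $z_i=Z^{-1}x_i$, $p_k=Z^{-1}\bar v_k$ and $g_k=Z^\top b_k$. From $ZZ^\top=\bar M+\delta h^2J$ and Lemma~\ref{lem:ell},
\begin{equation}\label{eq:z}
\Bigl\|z_i-\sum_lC_{il}p_l\Bigr\|\le\nu,\qquad\|z_i\|,\|p_l\|\le1+O(\delta),\qquad\ip{g_k}{p_l}=\mathbf 1_{k=l},\qquad\sum_j\mu_jz_jz_j^\top\preceq I .
\end{equation}
If $k$ is balanced, \eqref{eq:sand} also gives $\beta_k\ge1-O(\delta)$ and $\|g_k\|^2\le b_k^\top\bar Mb_k+\delta\le1+O(\delta)$.

\begin{proof}[Proof of Lemma~\ref{lem:pin}]
By Claim~\ref{cl:bal}, it suffices to show that a balanced $k$ becomes pinned with probability at least $1/400$. Let $E=\{j:C_{jk}\ge1-\sqrt\delta\}$. Since $\sum_j\mu_jC_{jk}(1-C_{jk})=\alpha_k-\beta_k=O(\delta)$, the points outside $E$ contribute $O(\sqrt\delta)$ to $\alpha_k$. Hence $\frac12\le\mu(E)\le2$ for small $\delta$.

We have $\|g_k-p_k\|^2=\|g_k\|^2+\|p_k\|^2-2=O(\delta)$. For $j\in E$, \eqref{eq:z} then gives $\|z_j-g_k\|=O(\sqrt\delta)$. For small $\delta$ it follows that
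\begin{equation}\label{eq:iso}
\ip{z_j}{z_{s_k}}^2\ge0.9,\qquad\ip{z_j}{p_k-p_l}\ge\tfrac12\qquad(j\in E,\ l\ne k).
\end{equation}

With $\pi=\mu(E)/100$, the set $S$ contains exactly one element of $E$ with probability at least $\pi(1-\pi)\ge0.004$. By \eqref{eq:z}, the sum $\sum_{j'\in S\setminus E}\ip{z_{j'}}{z_{s_k}}^2$ has expectation at most $0.02$, so it is at most $0.1$ with probability at least $0.8$. The two events are independent, and both hold with probability at least $1/400$.

Suppose they hold, with $S\cap E=\{j\}$. The estimate for the point $s_k$ and bit $q$ is at least $0.45$ if bit $q$ of $j$ is $1$, and at most $0.2$ otherwise. So $\ell(s_k)=j$, and the point $i$ added for $j$ has $\ip{z_j}{z_i}\ge\ip{z_j}{z_{s_k}}$. By \eqref{eq:z} and \eqref{eq:iso},
\[
\tfrac12(1-C_{ik})\le\sum_lC_{il}\ip{z_j}{p_k-p_l}\le2\nu\|z_j\|\le4\nu .
\]
Thus $k$ is pinned.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
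Take $c'=\delta^2/2$, apply (S1), and replace $h$ by $h/2$. With high probability all uses of (S3) and (S4) succeed. The pool only grows, so by Lemma~\ref{lem:pin} and Markov's inequality all vertices are pinned after $O(\log V)$ iterations, with high probability.

In the final call all vertices are balanced, so $\|g_k\|\le2$ for every $k$. By \eqref{eq:z}, the points $p_k/2$ form a $\frac14$-robust simplex in the unit ball. For each $k$ choose $j_k\in T$ with $C_{j_kk}\ge1-8\nu$. These indices are distinct, and $\|z_{j_k}-p_k\|\le20\nu$. Regard $z_{j_k}/2$ as a perturbation of $p_k/2$, and every other $z_j/2$ with $j\in T$ as a perturbation of $\sum_lC_{jl}p_l/2$. This instance has noise at most $10\nu$, which is at most $c/4$ for small $\delta$. Theorem~\ref{thm:main}, with failure probability set in terms of $V$, returns an $O(\nu)$-cover of it. Its coefficients differ from $C$ by at most $8\nu$, so the same indices form an $O(\eps/h)$-cover of $P$.

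Each $S$ has expected size $O(K)$, so $|T|=\tO(K)$ with high probability. A call to Ellipsoid has $\tO(K)$ steps of cost $\tO(K^3)$, and $O(\log V)$ uses of (S3) and (S4). The labels $\ell(i)$ require $O(\log V)$ uses of (S3), because each estimated sum is a positive semidefinite quadratic form in $x_i$. After computing $(ZZ^\top)^{-1}x_j$ for $j\in S$, the one inner product needed for each $i$ costs time proportional to the number of nonzeros of $x_i$. The final instance is formed and solved in time $\tO(K^3)$. The total is $\tO(N+K^4)$.
\end{proof}

\section{Proof for the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $D\ge2$, and assume first that exactly one $a^*\in A$ is orthogonal to some $b^*\in B$. Define subsets of $[3D]$ by the indicator vectors
\[
S_b=(b,\mathbf 1-b,0)\quad(b\in B),\qquad S_a=(\mathbf 1-a,\mathbf 1,a)\quad(a\in A).
\]
These sets are distinct, with $|S_b|=D$ and $|S_a|=2D$. Moreover $S_b\subseteq S_a$ exactly when $\ip ab=0$. So $S_{a^*}$ is the only set that contains another.

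In $\mathbb R^{3D+1}$ take the basis vectors $e_1,\dots,e_{3D}$, and a point $p(S)=(\mathbf 1_S,1)/|S|$ for each set $S$. Then
\begin{equation}\label{eq:comb}
p(S_{a^*})=\frac12\,p(S_{b^*})+\frac1{2D}\sum_{j\in S_{a^*}\setminus S_{b^*}}e_j .
\end{equation}
For $S\ne S_{a^*}$, the functional $y_{3D+1}-2\sum_{j\in[3D]\setminus S}y_j$ equals $1/|S|$ at $p(S)$ and is nonpositive at all other points. The functional $y_j-y_{3D+1}$ equals $1$ at $e_j$ and is nonpositive at all other points. So the points other than $p(S_{a^*})$ are the vertices of an $\Omega(D^{-3/2})$-robust polytope, and $K=V-1$.

Halve all points and append $K$ zero coordinates. These are the inputs $d_i$. To define the $a_i$, put $\eps$ in a different new coordinate of each vertex, and define the remaining point by the coefficients in \eqref{eq:comb}. For any $\eps\in(0,\frac12]$ this gives a simplex in the unit ball, with $\gamma=\Omega(D^{-3/2})$ and noise at most $\eps$. Choose $\eps<\gamma^3/20K$. A $\frac13$-cover must consist of all points except that of $a^*$, so it identifies $a^*$.

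For a general instance, keep each element of $A$ independently with probability $2^{-i}$, for $i=0,\dots,\lceil\log_2n\rceil$. If an orthogonal pair exists, then for some $i$ the assumption above holds with constant probability. Run the supposed algorithm on each sample up to its time bound. If it omits the point of some $a\in A$, test $a$ against $B$ in time $O(nD)$. There are no false positives, and constantly many repetitions find a pair with probability $\frac23$ if one exists. Since $V=O(n+D)$ and $N=O(nD)$, the total time is $\tO(n+n^{2-2\zeta})\poly(D)$.
\end{proof}

\section{Algorithmic Details}\label{app:details}

We use four known sketching tools.

\paragraph{(S1) Sparse embeddings \cite{NN,Coh}.}
For any $r$ and $p$ there is a random matrix $\Psi$, with $r\cdot\mathrm{polylog}(r/p)$ rows and independent columns of $\mathrm{polylog}(r/p)$ nonzeros each, with the following property. For any fixed subspace of dimension $r$, with probability $1-p$, all its vectors satisfy $\frac12\|y\|\le\|\Psi y\|\le\|y\|$.

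We apply this to the $V$ subspaces $\mathrm{span}(v_1,\dots,v_K,d_i)$, with $p=V^{-20}$. In time $\tO(N)$ we obtain points in dimension $\tO(K)$ with $\tO(N)$ nonzeros. The coefficients $C$ are unchanged, the simplex stays in the unit ball, the noise does not grow, and robustness and altitudes shrink by a factor of at most $2$.

\paragraph{(S2) Random projections \cite{JL}.}
Fix $n$ vectors and $0<t\le1$. With probability $1-p$, a normalized Gaussian matrix $\Phi$ with $O(t^{-2}\log(n/p))$ rows satisfies $|\ip{\Phi y}{\Phi y'}-\ip y{y'}|\le t\|y\|\|y'\|$ for all $y,y'$ among them, including $y=y'$.

\paragraph{(S3) Quadratic forms.}
Let $H\succeq0$ have order $\tO(K)$. With high probability, all values $x_i^\top Hx_i$ can be estimated within any fixed factor greater than $1$ in time $\tO(N+K^3)$. To do so, factor $H=B^\top B$, form $\Phi B$ with $O(\log V)$ rows using (S2), and compute $\|\Phi Bx_i\|^2$.

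\paragraph{(S4) Row sampling \cite{CW,CLMMPS}.}
Let $w\ge0$, let $\delta>0$ be constant, and let the $x_i$ have dimension $\tO(K)$ and $\tO(N)$ nonzeros in total. Sampling by approximate leverage scores takes time $\tO(N+K^3)$. With high probability it gives, after rescaling, a vector $\hat w\ge0$ with $\tO(K)$ nonzeros and $X(w)\preceq X(\hat w)\preceq e^\delta X(w)$.

\end{document}
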